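# DERIVATIVES AND SUPPORTING LINES OF CONVEX FUNCTIONS ON NON-ARCHIMEDEAN FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much differentiability is forced by convexity alone on a Cauchy complete non-Archimedean ordered extension of $\mathbb R$ with Archimedean skeleton group. On the field of real Laurent series, every convex function on an open interval is differentiable on a dense $G_\delta$ set. On the Levi-Civita field, we construct a strictly convex function with no supporting line at any point, so that no differentiable perturbation of it has a local minimum. On the Hahn field $\mathbb R((\mathbb Q))$, supporting lines always exist on a dense $G_\delta$ set, but a convex function may be nowhere differentiable. Finally, using the axiom of choice, we construct a Cauchy complete real closed field between the last two on which every convex function on an open interval is again differentiable on a dense $G_\delta$ set.

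## 1. INTRODUCTION

Let $K$ be an ordered field that properly contains $\mathbb R$. Our notation is adapted from [15].

**Definition 1.1** ($\sim$, $\lambda$, $G$, st). For nonzero $x,y\in K$, we write $x\sim y$ if each of $|x|$ and $|y|$ is less than an integer multiple of the other, and we denote the class of $x$ by $\lambda(x)$. The classes form an ordered group $G$, the skeleton group. Here $\lambda(x)+\lambda(y)=\lambda(xy)$, and $\lambda(x)<\lambda(y)$ means that $n|y|<|x|$ for all $n\in\mathbb N$. With $\lambda(0)=\infty$, the map $\lambda$ is a valuation. If $\lambda(x)\ge 0$, then $\operatorname{st}(x)$ is the unique real number $r$ with $\lambda(x-r)>0$.

The basic examples are fields of series. The Hahn field $\mathbb R((G))$ consists of all formal series $x=\sum_{q\in G}x[q]d^q$ with real coefficients and well-ordered support, ordered by the sign of the leading coefficient [10]. For $G=\mathbb Z$ it is the field of Laurent series. The Levi-Civita field $\mathcal R$ is the subfield of $\mathbb R((\mathbb Q))$ formed by the series with left-finite support, that is, with finitely many exponents below each real bound.

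In what follows, $\mathcal N$ is an ordered proper extension of $\mathbb R$ that is Cauchy complete and whose skeleton group $G$ is a subgroup of $\mathbb R$. After rescaling, either $G=\mathbb Z$, or $G$ is dense in $\mathbb R$ and contains $1$. We fix $d>0$ with $\lambda(d)=1$. The order topology is induced by the complete metric $\exp(-\lambda(x-y))$, so Baire's theorem applies. A property holds *generically* on an interval if it holds at all points of a dense $G_\delta$ subset.

Shamseddine and Zeidan [15] studied convex functions on $\mathcal N$. Assuming differentiability, they characterized convexity and minimality by means of tangent lines. A convex function on a real open interval needs no such assumption: it has a supporting line at every point and a derivative off a countable set. It is therefore natural to ask whether a convex function on $\mathcal N$ must have a derivative, or at least a supporting line, anywhere.

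In real Banach spaces, the corresponding questions lead to the theorems of Mazur [12], Bishop and Phelps [2], and Brøndsted and Rockafellar [4]. Closed bounded convex sets without support points occur in incomplete normed spaces [3]. Separation of convex sets over ordered fields is treated in [9, 14].

The closest earlier example known to us is due to Johnson [11]. He constructs a real closed subfield of $\mathbb R$ that is closed under $x\mapsto x^\alpha$ but does not contain $\alpha$, so that this function is nowhere differentiable in that field. Its derivative does exist in the Cauchy completion. Acosta, Halevi, Hasson, Johnson and Peterzil [1] prove that every unary function definable in a weakly o-minimal theory of ordered fields has a derivative in the Cauchy completion off a finite set. Our fields are already complete, and we make no definability assumption.

We show that the answer depends on the field. On the Laurent series, convex functions are generically differentiable (Theorem 3.1). On every Hahn field $\mathbb R((G))$ with $G\subset\mathbb R$, they generically have supporting lines (Theorem 3.2), but if $G$ is divisible, or countable and dense, there is one with no one-sided derivative anywhere (Theorem 4.4). On $\mathcal R$, the same formula defines a convex function with no supporting line at all. Such a function exists on every $\mathcal N$ with $G\ne\mathbb Z$ that has a dense subfield countably generated over $\mathbb R$, and the analogue of the Bishop–Phelps theorem then fails already in the plane (Corollary 4.5).

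These results might suggest that generic differentiability characterizes the Laurent series. It does not: it also holds on a real closed field $\mathcal N$ with $\mathcal R\subset\mathcal N\subset\mathbb R((\mathbb Q))$, although it fails at both ends (Theorem 5.5).

## 2. SLOPES OF CONVEX FUNCTIONS

This section measures how the slopes of a convex function vary on small sets. Let $I$ be an open interval of $\mathcal N$, or $\mathcal N$ itself. A function $f:I\to\mathcal N$ is convex if $f(tx+(1-t)y)\le tf(x)+(1-t)f(y)$ for all $x,y\in I$ and all $t\in[0,1]\subset\mathcal N$. Put
$$\Delta f(x,y)=\frac{f(y)-f(x)}{y-x}\qquad(x\ne y).$$

The following facts have the same algebraic proofs as over $\mathbb R$. The function $f$ is convex if and only if $\Delta f(y,x)\le\Delta f(x,z)$ whenever $y<x<z$, and strictly convex if and only if this inequality is always strict. For convex $f$, the function $\Delta f$ is nondecreasing in each variable, and hence bounded on each closed bounded subinterval of $I$. In the terminology of [15], $f$ is *derivate continuous* on such a subinterval. In particular it is continuous and bounded there. For the rest of this section, $f:I\to\mathcal N$ is convex.

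**Definition 2.1** (Subgradients). An element $p\in\mathcal N$ is a subgradient of $f$ at $x$ if it is the slope of a supporting line, that is, if $f(y)\ge f(x)+p(y-x)$ for all $y\in I$. Equivalently,
$$\Delta f(y,x)\le p\le\Delta f(x,z)\quad\text{whenever } y<x<z .$$

If $f'(x)$ exists, it is a subgradient at $x$.

For $a\in\mathcal N$ and $\gamma\in\mathbb R$, let $B(a,\gamma)=\{x:\lambda(x-a)\ge\gamma\}$. This set is convex, open and closed, and each of its points is a center. When $\gamma\in G$, we call $B=B(a,\gamma)$ a *ball* of *depth* $\gamma(B)=\gamma$. A ball contained in $I$ lies in a closed bounded subinterval of $I$.

**Definition 2.2.** For a ball $B\subset I$, let
$$S(B)=\{\Delta f(x,y):x\ne y\text{ in }B\},\qquad \omega(B)=\inf\{\lambda(p-p'):p,p'\in S(B)\}\in\mathbb R\cup\{\infty\}.$$
If $\omega(B)<\infty$, let $D(B)=B(p,\omega(B))$, where $p$ is any element of $S(B)$.

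Thus $\omega(B)=\infty$ exactly when $f$ is affine on $B$, and otherwise $S(B)\subset D(B)$. If $B'\subset B$, then $\omega(B')\ge\omega(B)$, and $D(B')\subset D(B)$ when both are defined. If $B$ lies to the left of $B'$, then every element of $S(B)$ is at most every element of $S(B')$.

**Lemma 2.3.** *Suppose that, for each $n\in\mathbb N$, every ball in $I$ contains a ball $B$ with $\omega(B)\ge n$. Then $f$ is generically differentiable.*

*Proof.* The union $U_n$ of the balls $B\subset I$ with $\omega(B)\ge n$ is open and dense in $I$. If $x\in\bigcap_n U_n$, then $\Delta f(x,y)$ satisfies the Cauchy criterion as $y\to x$, and so has a limit. ∎

The next lemma uses the familiar argument that the lexicographic plane admits no strictly increasing map into $\mathbb R$ [6].

**Lemma 2.4.** *Let $B\subset I$ be a ball, let $\gamma'>\gamma(B)$ be in $G$, and let $\varphi:S(B)\to\mathbb R$ be monotone. Then $\varphi$ is constant on $S(B')$ for some ball $B'\subset B$ of depth $\gamma'$.*

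*Proof.* Take $a\in B$ and $e>0$ with $\lambda(e)=\gamma(B)$. The balls $B_r=B(a+re,\gamma')$, $r\in\mathbb R$, are pairwise disjoint and contained in $B$. Suppose that $\varphi$ takes two different values on each $S(B_r)$. By monotonicity, the open real intervals between these pairs of values are pairwise disjoint. There are uncountably many of them, which is impossible. ∎

**Lemma 2.5.** *Let $G$ be dense, let $\varepsilon>0$ be real, and let $B\subset I$ be a ball containing no ball on which $f$ is affine. Then there is a ball $B'\subset B$ such that $\gamma(B')<\gamma(B)+\varepsilon$ and $D(B')$ lies strictly between two elements of $S(B)$.*

*Proof.* Take $a$ and $e$ as above, and put
$$p_-=\Delta f(a-2e,a-e),\qquad p_+=\Delta f(a+e,a+2e).$$
We shrink the ball five times, increasing its depth by less than $\varepsilon/5$ each time. Below, $p$ and $p'$ range over the slopes on the current ball.

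First pass to a smaller ball centered at $a$. Then $p_-<p<p_+$, since equality would make $f$ affine on $(a-e,a-e/2)$ or on $(a+e/2,a+e)$.

By two applications of Lemma 2.4, make $\lambda(p-p_-)$ and $\lambda(p-p_+)$ constant. Let $w$ be the larger of the two constants. Choose $p_0\in\{p_-,p_+\}$ with $\lambda(p-p_0)=w$, and $c>0$ with $\lambda(c)=w$. Apply the lemma to $\operatorname{st}((p-p_0)/c)$. On the resulting ball, $\lambda(p-p')>w$.

Finally, fix a slope $p_*$ on this ball and apply the lemma to the nondecreasing function $\operatorname{sgn}(p-p_*)\exp(-\lambda(p-p_*))$. On the resulting ball $B'$, the valuation $\lambda(p-p_*)$ has a constant value greater than $w$. Hence $\omega(B')>w$. The convex set $D(B')$ therefore contains neither $p_-$ nor $p_+$, and so it lies in $(p_-,p_+)$. ∎

## 3. EXISTENCE OF DERIVATIVES AND SUBGRADIENTS

We now prove the positive results for Hahn fields. On the Laurent series we also obtain, at densely many points, a local form of the derivate differentiability of [15, Definition 3.7].

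**Theorem 3.1** (Laurent Series). *Let $G=\mathbb Z$ and let $f:I\to\mathcal N$ be convex. Then $f$ is generically differentiable. Moreover, there is a dense set of points $x$ at which $f$ is differentiable and $y\mapsto\Delta f(x,y)$ is derivate continuous on a punctured neighborhood of $x$.*

*Proof.* Every ball $B\subset I$ contains a ball $B'$ of depth $\gamma(B)+1$ with $\omega(B')\ge\omega(B)+1$. This is trivial if $\omega(B)=\infty$. Otherwise $\omega(B)\in\mathbb Z$, and we apply Lemma 2.4 to $\operatorname{st}((p-p_*)d^{-\omega(B)})$, with $p_*\in S(B)$ fixed.

Starting from any ball $B_m\subset I$ of depth $m$, we thus obtain nested balls $B_n$ of depth $n\ge m$ and an integer $c$ such that $\omega(B_n)\ge n-c$. Lemma 2.3 gives the first assertion.

By completeness, the $B_n$ have a common point $x$, and $f$ is differentiable at $x$ as in the proof of that lemma. Let $y\ne z$ be in $B_m\setminus\{x\}$, with $|y-x|\le|z-x|$, and put $n=\lambda(z-x)$. Then $x,y,z\in B_n$, and
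$$\frac{\Delta f(x,z)-\Delta f(x,y)}{z-y}=\frac{\Delta f(y,z)-\Delta f(x,y)}{z-x}.$$
The right side has valuation at least $\omega(B_n)-n\ge-c$, so its absolute value is less than $d^{-c-1}$. ∎

The next proof uses the spherical completeness of Hahn fields: every decreasing sequence of sets $B(p_n,w_n)$ has a common point. One such point is the series that agrees with each $p_n$ at the exponents below $w_n$ and has all other coefficients zero.

**Theorem 3.2** (Hahn Fields). *Let $\mathcal N=\mathbb R((G))$, where $G$ is any nonzero subgroup of $\mathbb R$. Then every convex function $f:I\to\mathcal N$ generically has a subgradient.*

*Proof.* By Theorem 3.1, we may assume that $G$ is dense. Call a ball $B'\subset B$ a *successor* of $B$ if $\gamma(B')\ge\gamma(B)+1$ and either $f$ is affine on $B'$ or $D(B')$ lies between two elements of $S(B)$. By Lemma 2.5, followed by further shrinking, every ball contained in $B$ contains a successor of $B$.

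Let $\mathcal F_0$ be a maximal family of pairwise disjoint balls in $I$. Form $\mathcal F_{n+1}$ by choosing a maximal family of pairwise disjoint successors of each $B\in\mathcal F_n$. The union $U_n$ of $\mathcal F_n$ is open and dense in $I$.

Let $x\in\bigcap_nU_n$, and let $B_n\in\mathcal F_n$ contain $x$. Then $B_{n+1}$ is a successor of $B_n$. If $f$ is affine on some $B_n$, it is differentiable at $x$. Otherwise, choose $p\in\bigcap_nD(B_n)$. For every $n$, the element $p$ lies between two elements of $S(B_n)$.

Let $x<x'<z$ in $I$. For large $n$ the ball $B_n$ lies to the left of $x'$, so $p\le\Delta f(x',z)$. Letting $x'\to x$ and using the continuity of $f$, we obtain $p\le\Delta f(x,z)$. In the same way, $\Delta f(y,x)\le p$ for $y<x$. ∎

In contrast with the real case, exceptional points occur on every $\mathcal N$.

**Example 3.3.** Choose an increasing sequence $(u_n)$ of positive infinitely small elements that is cofinal among such elements. One may take $u_n=nd$ if $G=\mathbb Z$, and let $\lambda(u_n)$ decrease to $0$ otherwise. Let $f$ be the continuous function on $(-d,d)$ with $f(0)=0$ that, for each $n\ge1$, is affine with slope $u_n$ between $-d^n$ and $-d^{n+1}$, and affine with slope $1/n$ between $d^{n+1}$ and $d^n$. Its values at the break points are sums of convergent series, and it is convex because the slopes increase from left to right. A subgradient $p$ at $0$ would satisfy $u_n\le p\le1/n$ for all $n$, which is impossible.

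## 4. CONVEX FUNCTIONS WITHOUT SUPPORTING LINES

In [15, Example 2.3], the exponents of a series are stretched to produce a nonconstant function with derivative zero. Here we compress the exponents into a bounded interval, and we construct a convex function whose slopes approximate the compressed series. On $\mathcal R$, the values of this function stay in the field although the compressed series need not.

**Definition 4.1.** A *left-finite basis* of $\mathcal N$ is a family $(e_q)_{q\in G}$ of positive elements with $\lambda(e_q)=q$, such that every $x\in\mathcal N$ is the sum of a convergent series $\sum_q x[q]e_q$ with real coefficients and left-finite support.

The coefficients are then unique and $\mathbb R$-linear in $x$. For $x\neq 0$, the first nonzero coefficient is $x[\lambda(x)]$, and it has the sign of $x$. The powers $d^q$ form a left-finite basis of $\mathcal R$. More examples come from the standard fact that valued vector spaces of countable dimension have valuation bases [5].

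**Lemma 4.2.** *If $\mathcal N$ has a dense subfield $\mathbb R(z_1,z_2,\dots)$, then $G$ is countable and $\mathcal N$ has a left-finite basis.*

*Proof.* The algebra $A=\mathbb R[z_1,z_2,\dots]$ has countable dimension. Nonzero elements with distinct valuations are linearly independent, so $\lambda(A\setminus\{0\})$ is countable. For each $q$ in this set choose $w_q\in A$ with $\lambda(w_q)=q$. The algebra $V$ generated by $A$ and all $w_q^{-1}$ also has countable dimension. Every nonzero $a\in A$ has the form $rw_q(1-\eta)$ with $r\in\mathbb R$, $\eta\in V$ and $\lambda(\eta)>0$. By the geometric series, $1/a$ lies in the closure of $V$. Hence $V$ is dense.

Build a basis of $V$ one vector at a time. If a new vector has the same valuation as an earlier basis vector, subtract a real multiple of the latter to increase its valuation. After finitely many steps its valuation is new. This gives a basis of $V$ with distinct valuations, whose elements we may take positive. By density, every $q\in G$ occurs.

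Finally, given $x\in\mathcal N$, choose $v_n\in V$ with $\lambda(x-v_n)\ge n$. For $m\ge n$, the elements $v_m$ and $v_n$ have the same coefficients below $n$. These coefficients give a left-finite expansion of $x$. ∎

For the rest of this section, assume that $G$ is divisible, or countable and dense, and that one of the following holds.

- **(L)** $\mathcal N$ has a left-finite basis $(e_q)$.
- **(H)** $\mathcal N=\mathbb R((G))$ and $e_q=d^q$.

There is a strictly increasing map $h_0:G\to G\cap(-1,1)$. If $G$ is countable and dense, this follows from Cantor's theorem on countable dense orders. If $G$ is divisible, take the odd function with $h_0(q)=1-2^{-n}+2^{-n-1}(q-n)$ for $n\le q\le n+1$, $n=0,1,\dots$. Put
$$h(q)=h_0(q+\lfloor q\rfloor)\quad(q\in G),\qquad g_n=h_0(2n-1)\quad(n\ge1).$$
Both $h$ and $(g_n)$ are strictly increasing, with values in $G\cap(-1,1)$, and
$$h(q)<g_n\ \text{ if } q<n,\qquad h(q)>g_n\ \text{ if } q\ge n. \tag{4.1}$$

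Define
$$\beta(x,y)=\sum_{r,q\in G}x[r]\,y[q]\;e_{h(\min(r,q))}\,e_{\max(r,q)},\qquad L(x)=\sum_{n\ge1}e_{g_n}\sum_{q\ge n}x[q]e_q,$$
and
$$f(x)=\beta(x,x)+L(x). \tag{4.2}$$

In case (L), the series for $\beta$ converges unconditionally. Indeed, its general term has valuation greater than $\max(r,q)-1$, and only finitely many nonzero terms have $\max(r,q)$ below a given bound.

In case (H), it is a Hahn series by Neumann's lemma [13]: if $E$ and $E'$ are well-ordered subsets of $G$, then $E+E'$ is well-ordered and each of its elements has only finitely many representations as a sum. We apply this with $E=\operatorname{supp}x\cup\operatorname{supp}y$ and $E'=h(E)$.

The series for $L$ converges in both cases, since its $n$th term has valuation greater than $n-1$. The map $\beta$ is symmetric and $\mathbb R$-bilinear, and $L$ is $\mathbb R$-linear.

**Lemma 4.3** (Slope Formula). *For $m\in G$ put*
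$$T_m(x)=2\sum_{r<m}x[r]e_{h(r)}+\sum_{1\le n\le m}e_{g_n}.$$
*If $x\ne y$ and $m\le\lambda(y-x)$, then*
$$\Delta f(x,y)=T_m(x)+(x[m]+y[m])\,e_{h(m)}+\rho,\qquad\text{with }\lambda(\rho)>h(m).$$

*Proof.* Put $u=y-x$, $v=x+y$ and $s=\lambda(u)$. Then $f(y)-f(x)=\beta(v,u)+L(u)$. In $\beta(v,u)$, only terms with coefficient $v[r]u[q]$, $q\ge s$, occur. We divide them into three groups.

For $r<s$ we have $v[r]=2x[r]$, and these terms add up to $2u\sum_{r<s}x[r]e_{h(r)}$. The term with $r=q=s$ differs from $v[s]e_{h(s)}u$ by an element of valuation greater than $h(s)+s$. In each remaining term, $\min(r,q)\ge s$ and $\max(r,q)>s$, so their sum has valuation greater than $h(s)+s$.

The $n$th term of $L(u)$ equals $e_{g_n}u$ if $n\le s$. If $n>s$, its valuation is at least $g_n+n>h(s)+s$, by (4.1). Dividing by $u$ proves the formula for $m=s$.

If $m<s$, then $x[m]=y[m]$. The element $T_s(x)-T_m(x)-2x[m]e_{h(m)}$ involves only $e_{h(r)}$ with $r>m$ and $e_{g_n}$ with $n>m$, so its valuation exceeds $h(m)$. Since also $h(s)>h(m)$, the formula for $m$ follows from the formula for $s$. ∎

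**Theorem 4.4.** *Let $G$ be divisible, or countable and dense, and assume (L) or (H). Then the function $f:\mathcal N\to\mathcal N$ in (4.2) is strictly convex and has no one-sided derivative at any point. In case (L), it has no subgradient at any point.*

*In particular, a strictly convex function with no subgradient anywhere exists on $\mathcal R$, and on every $\mathcal N$ with $G\neq\mathbb Z$ that has a dense subfield countably generated over $\mathbb R$.*

*Proof.* Let $y<x<z$ and $m=\lambda(z-y)$. Lemma 4.3 applies with this $m$ to both $(x,y)$ and $(x,z)$, and gives
$$\Delta f(x,z)-\Delta f(x,y)=(z-y)[m]\,e_{h(m)}+\rho,\qquad\lambda(\rho)>h(m).$$
Since $(z-y)[m]>0$, this difference is positive. Hence $f$ is strictly convex.

For either choice of sign, the lemma also gives
$$\lambda\bigl(\Delta f(x,x\pm2e_n)-\Delta f(x,x\pm e_n)\bigr)=h(n)<1\qquad(n\in\mathbb N).$$
As $e_n\to0$, neither one-sided derivative exists at $x$.

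Now assume (L), and suppose that $p$ is a subgradient at $x$. For each $n\ge1$, the element $p$ lies between $\Delta f(x,x-e_n)$ and $\Delta f(x,x+e_n)$. Both belong to the convex set $B(T_n(x),h(n))$, and hence so does $p$. By (4.1), we have $g_n<h(n)$ and $g_n\notin h(G)$. Therefore
$$p[g_n]=T_n(x)[g_n]=1\quad\text{for all } n\ge1.$$
The $g_n$ are distinct and less than $1$, so the support of $p$ is not left-finite. This is a contradiction. The last assertion follows from Lemma 4.2. ∎

**Corollary 4.5.** *Let $G$ be divisible, or countable and dense, and assume (L); for instance, let $\mathcal N=\mathcal R$. Let $f$ be given by (4.2).*

1. *If $g$ is defined near $x$ and differentiable at $x$, then $f+g$ has no local minimum at $x$.*
2. *There is a closed bounded convex set $C\subset\mathcal N^2$ with nonempty interior on which no nonzero $\mathcal N$-linear form attains a maximum.*

*Proof.* (1) Suppose that $f+g$ has a local minimum at $x$, and let $z>x$. For $w\in(x,z)$ close to $x$, we have $\Delta f(x,z)\ge\Delta f(x,w)\ge-\Delta g(x,w)$. Letting $w\to x$ gives $\Delta f(x,z)\ge-g'(x)$. Similarly, $\Delta f(y,x)\le-g'(x)$ for $y<x$. So $-g'(x)$ is a subgradient of $f$, contrary to Theorem 4.4.

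(2) Let $O=B(0,0)$, choose $M\in\mathcal N$ with $f+1\le M$ on $O$, and put
$$C=\{(x,y):x\in O,\ |y|\le M-f(x)\}.$$
This set is closed, bounded and convex, and it contains $O\times[-1,1]$. If $ax+by$ attains its maximum on $C$, then $ax+|b|(M-f(x))$ attains its maximum on the open set $O$. By (1), this forces $b=0$, and then $a=0$. ∎

## 5. AN INTERMEDIATE FIELD

Put $\mathcal H=\mathbb R((\mathbb Q))$. This field is real closed, so its polynomials are piecewise monotone and satisfy the mean value theorem. By Theorem 4.4, both $\mathcal R$ and $\mathcal H$ carry nowhere differentiable convex functions. We now construct a field between them that carries none.

The method is a transfinite diagonalization, in the spirit of Dushnik and Miller [7]. A convex function that is not generically differentiable yields countably many data, which confine its values at certain limit points to certain open sets. We shall put one such point into the field and keep the corresponding open set out of it.

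Below, $s,t,u,v$ denote finite words in $\{0,1\}$, and $\sigma,\tau$ denote infinite words. We write $si$ for $s$ followed by the letter $i$, and $s\prec\sigma$ if $s$ is an initial segment of $\sigma$.

**Definition 5.1** (Schemes). A *scheme* is a family of elements $a_s,b_s,p_s\in\mathcal H$, $\gamma_s\in\mathbb Q$ and $\omega_s\in\mathbb R$, indexed by the finite words, such that the sets $\{\gamma_s\}$ and $\{\omega_s\}$ are bounded and, for all $s$ and $i\in\{0,1\}$:

- **(S1)** $\gamma_s<\gamma_{si}$, $\ \omega_s\le\omega_{si}$, and $\omega_{si}-\gamma_{si}<\omega_s-\gamma_s$;
- **(S2)** $\lambda(a_{si}-a_s)\ge\gamma_s$ and $\lambda(a_{s1}-a_{s0})=\gamma_s$;
- **(S3)** $\lambda(p_{si}-p_s)\ge\omega_s$ and $\lambda(p_{s1}-p_{s0})<\omega_{si}$.

Given a scheme, let $A_s$ be the ball $B(a_s,\gamma_s)$ of $\mathcal H$. Then $A_{si}\subset A_s$, and $\lambda(x-y)=\gamma_s$ for all $x\in A_{s0}$ and $y\in A_{s1}$.

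Define $x_\sigma\in\mathcal H$ by $x_\sigma[q]=a_s[q]$ if $s\prec\sigma$ and $q<\gamma_s$, and by $x_\sigma[q]=0$ if there is no such $s$. Then $x_\sigma\in A_s$ for all $s\prec\sigma$. Put
$$Y_\sigma=\bigcap_{s\prec\sigma}B\bigl(b_s+p_s(x_\sigma-a_s),\ \gamma_s+\omega_s\bigr)\subset\mathcal H .$$
If $y\in Y_\sigma$, then $Y_\sigma=B(y,w)$ with $w=\sup_{s\prec\sigma}(\gamma_s+\omega_s)<\infty$. In particular, $Y_\sigma$ is open.

**Lemma 5.2.** *Let $\mathcal N$ be a closed subfield of $\mathcal H$ containing $\mathcal R$, and let $f:I\to\mathcal N$ be convex and not generically differentiable. Then there is a scheme with all $a_s\in\mathcal N$ such that $Y_\sigma$ meets $\mathcal N$ whenever $x_\sigma\in\mathcal N$.*

*Proof.* In this proof, balls are taken in $\mathcal N$. By Lemma 2.3, there is a ball $B^*\subset I$ such that $\omega$ is bounded above on the balls contained in $B^*$. It is also bounded below on them by $\omega(B^*)$, and $f$ is affine on none of them. For $B\subset B^*$ put
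$$\psi(B)=\omega(B)-\tfrac12\gamma(B),\qquad M(B)=\sup_{B'\subset B}\psi(B')<\infty .$$
Let $\varepsilon_n=2^{-n}$. We choose balls $B_s\subset B^*$ such that, for $s$ of length $n$,
$$\psi(B_s)>M(B_s)-\varepsilon_n/2. \tag{5.1}$$
Once $B_s$ is chosen, we put $\gamma_s=\gamma(B_s)$ and $\omega_s=\omega(B_s)$, pick any $a_s\in B_s$ and $p_s\in S(B_s)$, and put $b_s=f(a_s)$.

For the empty word, take any ball in $B^*$ with $\psi>M(B^*)-1/2$. Given $B_s$, with $s$ of length $n$, let
$$C_i=B(a_s+i\,d^{\gamma_s},\ \gamma_s+\varepsilon_n)\qquad(i=0,1).$$
By Lemma 2.5, there are balls $C_i'\subset C_i$ of depth less than $\gamma_s+2\varepsilon_n$ such that $D(C_i')$ lies strictly between two elements of $S(C_i)$. Choose $B_{si}\subset C_i'$ with $\psi(B_{si})>M(C_i')-\varepsilon_{n+1}/2$. Then (5.1) holds for $si$.

Condition (S2), the first two inequalities of (S1), and the first inequality of (S3) are immediate. Since $C_0$ lies to the left of $C_1$, the sets $D(C_0')$ and $D(C_1')$ are disjoint. So are their subsets $B(p_{s0},\omega_{s0})$ and $B(p_{s1},\omega_{s1})$, which completes (S3). By (5.1),
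$$\omega_{si}-\gamma_{si}=\psi(B_{si})-\tfrac12\gamma_{si}\le M(B_s)-\tfrac12(\gamma_s+\varepsilon_n)<\psi(B_s)-\tfrac12\gamma_s=\omega_s-\gamma_s,$$
which completes (S1). Moreover,
$$\psi(B_{si})>\psi(C_i')-\varepsilon_{n+1}/2>\psi(B_s)-2\varepsilon_n .$$
Thus the numbers $\psi(B_s)$ are bounded below. As the $\omega_s$ are bounded and $\gamma_s\ge\gamma(B^*)$, the numbers $\gamma_s=2(\omega_s-\psi(B_s))$ are bounded too. We have obtained a scheme.

If $x_\sigma\in\mathcal N$, then $x_\sigma\in B_s$ for all $s\prec\sigma$. The element $f(x_\sigma)-b_s-p_s(x_\sigma-a_s)$ is zero if $x_\sigma=a_s$, and otherwise equals $(\Delta f(a_s,x_\sigma)-p_s)(x_\sigma-a_s)$. Its valuation is at least $\omega_s+\gamma_s$. Hence $f(x_\sigma)\in Y_\sigma$. ∎

By (S1), the numbers $\omega_s$ grow more slowly than the depths $\gamma_s$. The next lemma shows that a polynomial can match this behavior along at most countably many words.

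**Lemma 5.3.** *For every scheme and every polynomial $P\in\mathcal H[T]$, there are at most countably many $\sigma$ with $P(x_\sigma)\in Y_\sigma$.*

*Proof.* Suppose not. By discarding countably many of these words, we obtain a nonempty set $\Sigma$ of them that has no isolated points in the product topology.

If $P''\ne0$, it is a constant times a finite product of factors $T-r_j$ and $(T-r_j)^2+c_j^2$. Each factor has constant valuation on any ball that does not contain $r_j$. The sets $\bigcap_{s\prec\sigma}A_s$, $\sigma\in\Sigma$, are pairwise disjoint and infinite in number. Hence some word of $\Sigma$ has an initial segment $s^*$ such that $A_{s^*}$ contains none of the $r_j$. Then $\lambda(P'')$ has a constant value $\kappa$ on $A_{s^*}$. If $P''=0$, let $s^*$ be the empty word and $\kappa=\infty$. We keep in $\Sigma$ only the words that begin with $s^*$.

Call $t$ a *fork* if both $t0$ and $t1$ are initial segments of words in $\Sigma$. Every fork begins with $s^*$, and every word in $\Sigma$ has infinitely many forks among its initial segments.

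Let $t$ be a fork, and take $\sigma,\tau\in\Sigma$ with $t0\prec\sigma$ and $t1\prec\tau$. The polynomial $P(T)-b_t-p_t(T-a_t)$ has valuation at least $\gamma_t+\omega_t$ at both $x_\sigma$ and $x_\tau$, while $\lambda(x_\sigma-x_\tau)=\gamma_t$. By the mean value theorem, there is $\xi_t\in A_t$ with
$$\lambda(P'(\xi_t)-p_t)\ge\omega_t. \tag{5.2}$$

Next choose forks $u$ and $v$ beginning with $t0$ and $t1$, respectively. From (5.2) for $u$ and $v$, together with (S1) and (S3), we obtain
$$\lambda(P'(\xi_u)-p_{t0})\ge\omega_{t0},\qquad\lambda(P'(\xi_v)-p_{t1})\ge\omega_{t1}.$$
By (S3), it follows that $\lambda(P'(\xi_v)-P'(\xi_u))=\lambda(p_{t1}-p_{t0})$. Since $\lambda(\xi_v-\xi_u)=\gamma_t$, the mean value theorem for $P'$ gives $\kappa=\lambda(p_{t1}-p_{t0})-\gamma_t$. Using (S3) again, we find that for every fork $t$,
$$\omega_t-\gamma_t\le\kappa<\omega_{ti}-\gamma_t\qquad(i=0,1). \tag{5.3}$$

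Fix $\sigma\in\Sigma$, and let $\omega_\sigma$ and $\gamma_\sigma$ be the finite limits of $\omega_s$ and $\gamma_s$ along $\sigma$. As $t$ runs through the forks along $\sigma$, the right inequality in (5.3) gives $\kappa\le\omega_\sigma-\gamma_\sigma$. But $\omega_s-\gamma_s$ is strictly decreasing along $\sigma$, so the left inequality gives $\kappa>\omega_\sigma-\gamma_\sigma$. This is a contradiction. ∎

Let $\Lambda\subset\mathcal H$ be the ring of series with finite support, and let $\mathfrak c=|\mathbb R|$.

**Lemma 5.4** (Extension Step). *Let $X\subset\mathcal H$ have fewer than $\mathfrak c$ elements. Let $\mathcal Z$ be a family of fewer than $\mathfrak c$ sets of the form $B(z,w)\subset\mathcal H$, $w\in\mathbb R$, each disjoint from the ring $\Lambda[X]$. Suppose a scheme is given whose points $a_s$ all lie in the closure of $\Lambda[X]$. Then, for some $\sigma$, the ring $\Lambda[X,x_\sigma]$ is disjoint from $Y_\sigma$ and from every member of $\mathcal Z$.*

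*Proof.* Since $\Lambda$ already has $\mathfrak c$ elements, we first restrict the coefficients. Let $k\subset\mathbb R$ be the field generated by the coefficients of the elements of $X$, of one center of each member of $\mathcal Z$, and of all $a_s,b_s,p_s$. Let $R_0$ be the ring generated by $k$, $X$ and the powers $d^q$. Each series has countably many coefficients, so
$$|R_0|\le\mu:=\max(\aleph_0,|X|,|\mathcal Z|)<\mathfrak c .$$
The ring $R_0$ and all the $x_\sigma$ lie in $k((\mathbb Q))$.

Fix $P\in R_0[T]$ and $Z\in\mathcal Z$. We claim that $P(x_\sigma)\in Z$ for only finitely many $\sigma$. Otherwise, two such points $x_\sigma\ne x_\tau$ lie in one interval on which $P$ is monotone. Let $t$ be the longest common initial segment of $\sigma$ and $\tau$. The point $a=(a_{t0}+a_{t1})/2$ lies between $x_\sigma$ and $x_\tau$, so $P(a)\in Z$ by the convexity of $Z$. But $P(a)$ lies in the closure of $\Lambda[X]$, which is disjoint from the open set $Z$. This proves the claim.

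By the claim and Lemma 5.3, there are at most $\mu$ words $\sigma$ such that $P(x_\sigma)\in Y_\sigma\cup\bigcup\mathcal Z$ for some $P\in R_0[T]$. Choose any other $\sigma$.

Let $\pi:\mathbb R\to k$ be a $k$-linear projection, and apply it to series coefficient by coefficient. The resulting map is additive, fixes $k((\mathbb Q))$ pointwise, and does not decrease valuations. It therefore maps each set $B(z,w)$ with $z\in k((\mathbb Q))$ into itself. In particular, it maps $Y_\sigma$ and each $Z\in\mathcal Z$ into themselves.

Every $y\in\Lambda[X,x_\sigma]$ is a finite sum $\sum_j r_jP_j(x_\sigma)$ with $r_j\in\mathbb R$ and $P_j\in R_0[T]$. Then $\pi(y)=P(x_\sigma)$, where $P=\sum_j\pi(r_j)P_j\in R_0[T]$. By the choice of $\sigma$, the element $\pi(y)$ is not in $Y_\sigma\cup\bigcup\mathcal Z$. Hence neither is $y$. ∎

**Theorem 5.5** (An Intermediate Field). *There is a Cauchy complete real closed field $\mathcal N$ with $\mathcal R\subsetneq\mathcal N\subsetneq\mathbb R((\mathbb Q))$ on which every convex function $f:I\to\mathcal N$ is generically differentiable.*

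*Proof.* Since $|\mathcal H|=\mathfrak c$, there are at most $\mathfrak c$ schemes. List them as $(\mathcal S_\alpha)_{\alpha<\mathfrak c}$, with each scheme occurring cofinally often. We choose recursively elements $z_\alpha\in\mathcal H$ and sets $Z_\alpha$, each empty or of the form $B(z,w)$, so that the ring $K_\alpha=\Lambda[z_\delta:\delta<\alpha]$ is disjoint from $Z_\delta$ for all $\delta<\alpha$. This condition is preserved at limit ordinals.

Suppose that, at stage $\alpha$, the points $a_s$ of $\mathcal S_\alpha$ all lie in the closure of $K_\alpha$. Apply Lemma 5.4 to $X=\{z_\delta:\delta<\alpha\}$ and to the nonempty sets among the $Z_\delta$, $\delta<\alpha$. With the resulting $\sigma$, put $z_\alpha=x_\sigma$ and $Z_\alpha=Y_\sigma$. At all other stages, put $z_\alpha=0$ and $Z_\alpha=\emptyset$.

Let $\mathcal N$ be the closure of $\bigcup_\alpha K_\alpha$ in $\mathcal H$. It is disjoint from every $Z_\alpha$, because these sets are open. It is a Cauchy complete ring containing $\mathcal R$, the closure of $\Lambda$. Each of its nonzero elements has the form $rd^q(1-\eta)$ with $r\in\mathbb R$, $\eta\in\mathcal N$ and $\lambda(\eta)>0$, so the geometric series shows that $\mathcal N$ is a field. Being complete with a valuation of rank one, it is henselian. A henselian field with real closed residue field and divisible value group is real closed [8], and so $\mathcal N$ is real closed.

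Suppose that a convex function $f:I\to\mathcal N$ is not generically differentiable, and take the scheme given by Lemma 5.2. Each of its countably many points $a_s$ is the limit of a sequence in $\bigcup_\alpha K_\alpha$. Since $\mathfrak c$ has uncountable cofinality, they all lie in the closure of $K_\alpha$ for all sufficiently large $\alpha<\mathfrak c$. For one such $\alpha$, our scheme is $\mathcal S_\alpha$. At that stage we chose a word $\sigma$ with $x_\sigma\in\mathcal N$ and $Y_\sigma\cap\mathcal N=\emptyset$. This contradicts Lemma 5.2.

Both inclusions in the statement are strict by Theorem 4.4. ∎

**Remark 5.6.** The fields $\mathcal R$, $\mathcal N$ and $\mathcal H$ are all real closed and Cauchy complete, with skeleton group $\mathbb Q$. These data therefore do not decide whether convex functions must have a derivative, or a supporting line, somewhere. We do not obtain a criterion that decides these questions for every field in the class. Our counterexamples also leave untreated the skeleton groups that are uncountable and not divisible.
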